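# Rectilinear Tour Location by Way of an Inner Rectangle

Claude

*Autonomous unpublished manuscript*

## Abstract

A facility is to be placed in the plane so as to minimize the expected rectilinear length of a shortest tour through it and a random group of demand points. Drezner, Steiner and Wesolowsky showed that a weighted median location is optimal when groups have at most three points, and costs at most 25% more than the optimum when they have at most four. We derive both results, and the tour length bounds behind them, from a single construction that needs no classification of point configurations. For groups of at most $m \ge 3$ points it bounds the relative error by $(m-3)/4$.

## INTRODUCTION

In the Weber problem every customer is served by a separate trip from the facility. Under rectilinear distances it is solved by taking a weighted median in each coordinate [4]. If a vehicle instead collects a day's orders and delivers them in one round, the cost of a site is the expected length of a shortest tour. This is the Traveling Salesman Location Problem of Burness and White [1].

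Drezner, Steiner and Wesolowsky [3] studied the rectilinear case. They replaced each tour length by the perimeter of the smallest rectangle enclosing the group and the facility, which turns the problem into a Weber problem. Their main result is that this replacement is exact for groups of up to three points and loses at most 25% for groups of four (Theorems 14 and 17 of [3]).

The difficult step is their upper bound on a tour through four points and the facility (Theorem 11 of [3]). Its proof builds on a separate treatment of three points, sorts the four points into five configurations, and determines where the facility can be inserted at no cost. Two lemmas then compare the possible base tours on the remaining regions, and another handles a facility outside the enclosing rectangle. Further work on the planar problem appears in [7], and the enclosing rectangle is compared with Steiner trees and spanning trees in [2] and [6]. Our comparisons and theorem numbers refer to the working paper [3]; we have not consulted its journal version or [7].

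Our approach is to treat the facility like any other point. We shrink the enclosing rectangle to the second smallest and second largest coordinates, drive around it, and make a side trip to each point. The side trips to outside points cost exactly what the shrinking saved, and with five points at most one can be left inside.

The inner rectangle, and the idea of moving points onto it, were used by Hanan [5] for rectilinear Steiner trees on few points. The same rectangle, formed from the four demand points alone, turns up in two of the cases of [3]. Here it is formed with the facility included, and it serves as the route itself. The lower bound and the passage from tour bounds to a location follow [3]. They are short, and we prove them again so that nothing is assumed from that paper.

We treat a single tour first and the location problem afterwards.

## Optimal Tours

Write $d(a,b)=|a_1-b_1|+|a_2-b_2|$, and let $d(Z,a)$ be the least distance from a closed set $Z$ to the point $a$. Rectangles are closed and have sides parallel to the axes. The perimeter $\ell(Q)$ of a rectangle $Q$ is twice the sum of its width and height. A rectangle may degenerate to a segment or a point. Its interior is then empty, and going around it means going along it and back.

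Let $S$ be a list of $m$ points, with repetitions allowed, and let $x$ be any point of the plane. We use the following notation:

- $L(S,x)$ is the length of a shortest closed tour through $S$ and $x$;
- $R$ is the smallest rectangle enclosing $S$;
- $R(x)$ is the smallest rectangle enclosing $S$ and $x$.

Stretching $R$ to reach $x$ increases its width and height by the horizontal and vertical distances from $x$ to $R$. Hence

$$\ell(R(x))=\ell(R)+2d(R,x). \tag{1}$$

**Theorem 1:** Let $m\ge 3$, and let $h$ be the length of the shorter side of $R$. For every $x$,

$$\ell(R(x))\;\le\; L(S,x)\;\le\; \ell(R(x))+(m-3)h. \tag{2}$$

**Proof:** Any tour travels from a leftmost point to a rightmost point and back, and from a lowest point to a highest point and back. This gives the lower bound.

For the upper bound, let $P$ be the list $S$ with $x$ appended. Sort its horizontal coordinates as $u_1\le\dots\le u_{m+1}$ and its vertical coordinates as $v_1\le\dots\le v_{m+1}$. Define the *inner rectangle*

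$$Q=[u_2,u_m]\times[v_2,v_m].$$

Since $x$ is the only point of $P$ that can lie outside $R$, we have $Q\subseteq R$. The horizontal distances from the points of $P$ to $Q$ add up to $(u_2-u_1)+(u_{m+1}-u_m)$, which is the width of $R(x)$ minus the width of $Q$. The same holds vertically, so

$$\ell(R(x))=\ell(Q)+2\sum_{a\in P}d(Q,a). \tag{3}$$

Now go once around the boundary $\partial Q$, making a round trip to each $a\in P$ from a nearest point of $\partial Q$. This closed route visits all of $P$, so by the triangle inequality

$$L(S,x)\le\ell(Q)+2\sum_{a\in P}d(\partial Q,a). \tag{4}$$

The terms in (3) and (4) agree unless $a$ is in the interior of $Q$. Such a point is not among the first two or the last two in the horizontal order, so there are at most $m-3$ of them. Each lies between two parallel sides of $Q$ that are at most $h$ apart, because $Q\subseteq R$. It therefore contributes at most $h$ to (4) and nothing to (3). This proves (2). ∎

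A list of fewer than $m$ points can be lengthened by repeating a point, which changes neither the rectangles nor $L(S,x)$. Theorem 1 thus applies to every nonempty set of *at most* $m$ points.

**Corollary 2:** Let $m\ge3$, and let $S$ be a nonempty set of at most $m$ points. For every $x$,

$$\ell(R)+2d(R,x)\;\le\;L(S,x)\;\le\;\frac{m+1}{4}\,\ell(R)+2d(R,x). \tag{5}$$

**Proof:** Substitute (1) and $h\le\ell(R)/4$ into (2). ∎

For $m=3$ the two bounds coincide, which is Corollary 8 of [3]. For $m=4$ the coefficient is $1.25$, which is Theorem 11 of [3]. For $m>4$ the coefficient is $1.25+0.25(m-4)$, whereas Corollary 12 of [3] has $1.25+0.5(m-4)$.

## Optimal facility location

Let $S_1,\dots,S_r$ be the nonempty groups of demand points that may need a tour, and let $p_i>0$ be the probability that $S_i$ does. The problem is to minimize

$$F(x)=\sum_{i=1}^r p_i\,L(S_i,x).$$

Let $R_i$ be the smallest rectangle enclosing $S_i$, with lower left corner $\alpha_i$ and upper right corner $\beta_i$. As in [3], where it is called $B_1$, we compare $F$ with

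$$B(x)=\sum_{i=1}^r p_i\bigl(\ell(R_i)+2d(R_i,x)\bigr).$$

For real numbers $s\le t$ and $z$, the sum $|z-s|+|z-t|$ equals $t-s$ plus twice the distance from $z$ to $[s,t]$. Applying this in each coordinate gives

$$B(x)=\sum_{i=1}^r p_i\,d(\alpha_i,\beta_i)+\sum_{i=1}^r p_i\bigl(d(x,\alpha_i)+d(x,\beta_i)\bigr). \tag{6}$$

The first sum is constant. The second is the objective of a rectilinear Weber problem in which $\alpha_i$ and $\beta_i$ each have weight $p_i$. It splits into a function of $x_1$ and a function of $x_2$, and each is minimized by a weighted median.

### Locating the facility with tours of up to three points

**Theorem 3:** If every group has at most three points, then $F=B$. The location problem is therefore solved exactly by one Weber problem in each coordinate.

**Proof:** Apply (5) with $m=3$ to each group, and use (6). ∎

This is Theorem 14 of [3]. For groups of any size, replacing $S_i$ by three corners of $R_i$ leaves $B$ unchanged. Minimizing $B$ is thus always equivalent to a tour location problem with groups of at most three points.

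### Locating the facility with tours of four or more points

**Theorem 4:** Let $m\ge3$ and suppose that every group has at most $m$ points. If $x_B$ minimizes $B$ and $x^*$ minimizes $F$, then

$$F(x^*)\le F(x_B)\le\frac{m+1}{4}\,F(x^*).$$

In particular, if every group has at most four points and $F(x^*)>0$, then

$$0\le\frac{F(x_B)-F(x^*)}{F(x^*)}\le\frac14 .$$

**Proof:** Multiplying (5) by $p_i$ and summing over the groups gives $B(x)\le F(x)\le\frac{m+1}{4}B(x)$ for every $x$. Hence

$$F(x^*)\le F(x_B)\le\tfrac{m+1}{4}B(x_B)\le\tfrac{m+1}{4}B(x^*)\le\tfrac{m+1}{4}F(x^*). \qquad ∎$$

The case $m=4$ is Theorem 17 of [3].

### Example

The constants for $m=4$ cannot be lowered. Let the only group $S_1$ consist of the four corners of the square $[0,2]\times[0,2]$, with $p_1=1$, and let $c=(1,1)$. Any two of these five points are at least $2$ apart. Hence $L(S_1,c)\ge10=1.25\,\ell(R_1)$, and the upper bound in (5) is attained. Every point of the square minimizes $B$, yet $F(c)=10$ while $F=8$ at a corner. The choice $x_B=c$ is therefore exactly 25% above the optimum.

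Breaking ties more carefully does not help. Give $S_1$ probability $1-\varepsilon$ and add the group $\{c\}$ with probability $\varepsilon$, where $0<\varepsilon<1$. Then $c$ is the only minimizer of $B$. Its cost is $10(1-\varepsilon)$, against $8(1-\varepsilon)+4\varepsilon$ at a corner, and the ratio tends to $5/4$ as $\varepsilon\to0$.

For $m>4$ we do not claim that the constants in Corollary 2 and Theorem 4 are best possible.
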